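# Dually-Robust Evolvability of Bounded-Norm Layers Is Equivalent to Analyticity

Claude

*Autonomous unpublished manuscript*

P. Valiant showed that a single mutation algorithm evolves fixed-degree polynomial maps $\mathbb{R}^n\to\mathbb{R}^m$ for all convex losses and all distributions on a ball. We determine how far this guarantee extends among *layers*, maps in which each output applies a continuous response function $\sigma$ to an affine function of the input. We consider convex losses of polynomial growth. Layers whose weight vectors have bounded Euclidean norm enjoy the guarantee, for every bound, if and only if $\sigma$ is real analytic. When only the individual weights are bounded, they enjoy it if and only if $\sigma$ is a polynomial.

The lower bounds use one explicit convex loss, a seminorm. They hold at constant accuracy against every mutation algorithm, whatever its hypotheses or computational power.

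Additional Key Words and Phrases: Evolvability, lower bounds, polynomial approximation

## 1. INTRODUCTION

The response of a gene to its regulators is seldom a polynomial. It may stay flat until a threshold is crossed, and it usually saturates. An organism has many such responses, and selection judges them together: two muscles pulling against each other matter mainly through the difference of their forces. A theory of evolution should therefore say which response curves can be tuned efficiently when there are many of them, and when neither the environment nor the way they combine into fitness is known in advance. This article answers that question for a single layer of responses.

### 1.1. The Evolvability Model

In the model of L. Valiant [2009], a genome encodes a function and a mutation algorithm proposes variants of it. Selection keeps a variant whose behavior on random inputs compares well with an ideal target. The identity of the survivor is the only feedback.

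P. Valiant [2014] extended the model to functions $\mathbb{R}^n\to\mathbb{R}^m$. His Theorem 4.5 states that fixed-degree polynomials are evolvable *dually robustly*: one algorithm serves all convex losses and all distributions on a ball. He also observes that his proofs handle many outputs as easily as one. We ask how much of this is special to polynomials.

### 1.2. Results

We study targets of the form
$$f(x)=\big(\sigma(a_1+w_1\cdot x),\ \dots,\ \sigma(a_m+w_m\cdot x)\big),\qquad \|x\|_2\le 1 .$$
Our main result, Theorem 4.4, concerns continuous $\sigma$ and convex losses of polynomial growth. *These targets are dually-robustly evolvable, for every constant bound on $|a_i|+\|w_i\|_2$, exactly when $\sigma$ is real analytic.* Thus the logistic function and softplus qualify. The rectifier $\max(u,0)$ does not, and neither does any smoothing of it that vanishes on a half-line. If we instead bound each weight separately, as P. Valiant does for coefficients, only polynomials qualify.

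Section 3 proves the lower bounds. Its main step shows that any failure of analyticity, however mild, lets $e^{o(n)}$ units of bounded norm compute any parity of $n$ bits *exactly*, using only addition and subtraction of their outputs. This holds for infinitely many $n$. A loss that sees only this signed sum then hides the target from selection. Such a loss can vanish when the response differs from the target, which the model permits. We claim no lower bound for the Euclidean loss.

Section 4 proves the upper bound. If polynomials of degree $d$ approximate $\sigma$ to a suitable inverse-polynomial error, then resources $2^{O(d)}\,\mathrm{poly}(n,m,1/\epsilon)$ suffice. Evolving the approximating polynomials directly would cost $n^{O(d)}$. For Lipschitz $\sigma$, Theorem 3.1(iii) shows that exponential dependence on the degree is necessary, up to a polynomial change in the approximation error and passage to a subinterval.

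The obstruction comes from having many outputs. The leaky rectifier $\max(u,u/2)$ is not analytic, yet a single such unit is dually-robustly evolvable (Proposition 4.3).

### 1.3. Related Issues

Later work on real evolvability has treated sparse linear functions [Angelino and Kanade 2014], finite-dimensional function spaces under Bregman losses [Nock and Nielsen 2017], and fixed-degree polynomials under nonconvex power losses [Lee and Valiant 2016]. These are positive results, and they do not locate the limit of dual robustness.

In learning theory, Shalev-Shwartz et al. [2011] combined polynomial approximation with a kernel to learn bounded-norm sigmoids. Goel et al. [2017] applied that method to rectifiers. Our upper bound carries their idea into evolvability, using the random features of Kar and Karnick [2012] and the simulation technique of Feldman [2008, 2009] and P. Valiant [2014].

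Closest to our lower bound are hardness results for networks with one hidden layer [Song et al. 2017; Goel et al. 2020; Diakonikolas et al. 2020; Daniely and Vardi 2021]. These treat particular families of activations, or let the product of the weight and input norms grow. For the rectifier itself, computing parity with a few units is folklore. We know of no earlier bound that covers every nonanalytic activation at bounded norm.

The hardness of parity is due to Kearns [1998] and Blum et al. [1994], and to L. Valiant [2009] for Boolean evolvability. Our treatment of separately bounded weights, the easier of our two characterizations, uses an argument of Leshno et al. [1993].

## 2. DEFINITIONS AND COMMON FRAMEWORK

### 2.1. Evolvability

We use the model of P. Valiant [2014, Definitions 2.1–2.6], with inputs scaled to the unit ball. As in his Section 4, hypotheses may be randomized and need not belong to the target class.

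*Definition 2.1.* Fix a target $f$, a distribution $D$ on the unit ball of $\mathbb{R}^n$, and a loss $L\ge0$ with $L(y,y)=0$. A *trial* of a hypothesis $h$ draws $x\leftarrow D$ and returns $L(f(x),h(x))$. The *performance* $\mathsf{Perf}(h)$ is the expectation of a trial. An *empirical performance* is the average of $s$ independent trials.

*Definition 2.2.* In one *generation*, the mutation algorithm is run $p$ times on the parent genome. The parent and the distinct children receive independent empirical performances. If the parent's value is $v_0$, a child with value $v$ is *beneficial* when $v\le v_0-t$ and *neutral* when $|v-v_0|<t$. The survivor is drawn from the beneficial children, in proportion to their frequencies in the pool. If there are none, it is drawn in the same way from the neutral children. If there are none of those either, the parent survives.

*Definition 2.3.* An algorithm *evolves* a class to accuracy $\epsilon$ in $g$ generations if, for every target in the class, every $D$, every initial genome, and every $g'\ge g$, the survivor of generation $g'$ has performance at most $\epsilon$ with probability at least $1-\epsilon$. Its *resources* are $g,p,s,1/t$ and the time needed to mutate and evaluate genomes. The class is *evolvable* if these can be polynomial in $n,m,1/\epsilon$.

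### 2.2. Losses and Layers

P. Valiant's simulation needs a polynomial bound on the losses that arise. We make that requirement explicit.

*Definition 2.4.* A *convex loss of growth $\kappa$* is a continuous loss, convex in its second argument, with $L(y,y')\le(1+m+\|y\|_1+\|y'\|_1)^\kappa$. A class is *dually-robustly evolvable* if, for each $\kappa$, one algorithm with one choice of polynomial resources evolves it under all such losses.

*Definition 2.5.* For continuous $\sigma:\mathbb{R}\to\mathbb{R}$ and $r>0$, the class $C_2(\sigma,r)$ consists of the maps $x\mapsto(\sigma(a_i+w_i\cdot x))_{i=1}^m$ with $|a_i|+\|w_i\|_2\le r$. The class $C_\infty(\sigma,r)$ is defined by $|a_i|+\|w_i\|_\infty\le r$.

## 3. THE LIMITS OF DUAL ROBUSTNESS

Write $\mathrm{alt}(y)=\sum_i(-1)^iy_i$. Throughout this section the loss is
$$L_\pm(y,y')=|\mathrm{alt}(y)-\mathrm{alt}(y')|,$$
which is jointly convex and has growth 1.

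**THEOREM 3.1.** *Let $\sigma$ be continuous. The following hold under $L_\pm$, already for $\epsilon=1/2$, and even if mutation and evaluation may take unlimited time.*

*(i) If $\sigma$ is not analytic at some point of $(-r,r)$, then $C_2(\sigma,r)$ is not evolvable.*

*(ii) If $\sigma$ is not a polynomial on $(-r/2,r/2)$, then $C_\infty(\sigma,r)$ is not evolvable.*

*(iii) Let $\sigma$ be 1-Lipschitz and bounded by 1 on $[-1,1]$. Let $\rho>0$ and $|a_0|+43\rho\le1$, let $k$ exceed an absolute constant, and let $\eta\ge e^{-k/4}$. Suppose every polynomial of degree less than $k$ differs from $\sigma$ by at least $\eta$ somewhere on $[a_0-\rho,a_0+\rho]$. Then for $n=\lfloor k/400\rfloor$ and some $m=O(k^4/\eta^2)$, evolving $C_2(\sigma,1)$ requires $gp^2s=\Omega(2^{n/3})$.*

The proof has three ingredients. We first check that parity remains hard when hypotheses take arbitrary real values and selection compares sample averages exactly. We then show how to turn convex combinations of units into plain sums. Finally, we show that nonanalytic units have a large convex hull.

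For $\zeta\in\{0,1\}^N$ and $S\subseteq\{1,\dots,N\}$, let $\chi_S(\zeta)=(-1)^{\sum_{i\in S}\zeta_i}$.

**LEMMA 3.2.** *Let $D$ be the law of $x(\zeta)$ for uniform $\zeta$. Suppose that for each $S$ in a family $\mathcal S$ there is a target $f_S$ with $\mathrm{alt}(f_S(x(\zeta)))=\chi_S(\zeta)$. Evolving these targets to accuracy $1/2$ requires $gp^2s=\Omega(|\mathcal S|^{1/3})$.*

PROOF. Fix a hypothesis $h$ and put $u=\mathrm{alt}(h(x(\zeta)))$. A trial returns $X_S=|\chi_S(\zeta)-u|$. Define a *blank* trial to return $X_*=|\varepsilon-u|$, where $\varepsilon$ is a fresh random sign. For a half-line $H$,
$$\Pr[X_S\in H]-\Pr[X_*\in H]=\mathbf E[\chi_S\,q_H],$$
where $q_H(\zeta)=\frac12\big(\Pr[|1-u|\in H\mid\zeta]-\Pr[|1+u|\in H\mid\zeta]\big)$. By Parseval's identity, the squares of these differences sum over $S$ to at most 1.

Let $\Delta(h,S)$ be the supremum of the absolute difference over all half-lines. Take the open and closed lower half-lines ending at the quantiles $1/J,\dots,(J-1)/J$ of $X_*$. By monotonicity, $\Delta(h,S)$ exceeds the largest difference on these half-lines by at most $1/J$. For uniform $S\in\mathcal S$ and $J=\lceil|\mathcal S|^{1/3}\rceil$, this gives
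$$\mathbf E_S\,\Delta(h,S)\le 1/J+\sqrt{2J/|\mathcal S|}\le3|\mathcal S|^{-1/3}.$$

Now fix a parent and its pool, and replace the at most $(p+1)s$ trials by blank trials, one at a time. With the other trials fixed, the classification of the children depends only on which of at most $2p+1$ intervals contains the remaining trial. Replacing a trial of $h$ therefore changes the law of the survivor by at most $(2p+1)\Delta(h,S)$ in total variation.

Start from a fixed genome. The process with only blank trials does not depend on $S$. Coupling it with the real process, generation by generation, shows that their laws after $g$ generations differ by at most $18gp^2s|\mathcal S|^{-1/3}$ on average over $S$.

Finally, let $\tilde u$ be $u$ clipped to $[-1,1]$. Since $|\chi_S-u|\ge1-\chi_S\tilde u$, performance at most $1/2$ implies $\mathbf E[\chi_S\tilde u]\ge1/2$. By Parseval's identity, one hypothesis achieves this for at most four sets $S$. Hence
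$$\tfrac12\le4/|\mathcal S|+18gp^2s|\mathcal S|^{-1/3}.\qquad\square$$

The lemma needs parity exactly, and $L_\pm$ offers only the coefficients $\pm1$. A fixed-point argument meets both requirements.

**LEMMA 3.3.** *Let $N\ge1$ and $0<\gamma\le1$. Let $\Sigma\subseteq[-2,2]^{N+1}$ be path-connected, with $0\in\Sigma=-\Sigma$. If the convex hull of $\Sigma$ contains $[-\gamma,\gamma]^{N+1}$, then every vector in $[-1,1]^{N+1}$ is a sum of $O(N^3/\gamma)$ elements of $\Sigma$.*

PROOF. For $v\in\Sigma$, choose a path $\pi_v:[0,1]\to\Sigma$ from $0$ to $v$, and set
$$\Gamma_v(u)=\lfloor u\rfloor v+\pi_v(u-\lfloor u\rfloor),\qquad u\in\mathbb{R}.$$
This is continuous in $u$. It is a sum of at most $|u|+2$ elements of $\Sigma$, and $\|\Gamma_v(u)-uv\|_\infty\le4$.

For each standard basis vector $e_z$, Carathéodory's theorem gives a convex combination $\gamma e_z=\sum_{i=1}^{N+2}c_{zi}v_{zi}$ with $v_{zi}\in\Sigma$. The continuous map
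$$\Phi(y)=\sum_{z,i}\Gamma_{v_{zi}}(y_zc_{zi}/\gamma)$$
satisfies $\|\Phi(y)-y\|_\infty\le E$, where $E=4(N+1)(N+2)$.

Given $y^*\in[-1,1]^{N+1}$, the map $y\mapsto y^*+y-\Phi(y)$ sends the cube $\|y\|_\infty\le E+1$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(y)=y^*$. The number of summands is at most $(N+1)\big((E+1)/\gamma+2(N+2)\big)$. □

We come to the main lemma. A pure wave can be extracted from the translates of a periodic or integrable function by a Fourier integral, as in Mhaskar and Micchelli [1995]. Our function is available only on a bounded interval, and cutting it off there could create errors far larger than its high-frequency content. Instead we remove its low frequencies and average over dilations. The average keeps its value at the origin and nearly cancels far from the origin, so it can safely be truncated. The law of the dilation is an iterated convolution of uniform laws, the device behind Ehrenpreis's cutoff functions.

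**LEMMA 3.4.** *Let $\psi:\mathbb{R}\to[-1,1]$ be continuous and let $k$ exceed an absolute constant. Let $\nu$ be a signed measure on $[-1,1]$, of total variation at most 1, that annihilates polynomials of degree less than $k$. Suppose that*
$$G(u)=\int\psi(a+u)\,d\nu(a)$$
*is $\Lambda$-Lipschitz and $|G(0)|\ge\eta>0$, where $\Lambda\ge1$ and $\eta^2/\Lambda\ge e^{-k/2}$. Put $N=\lfloor k/400\rfloor$, and let $\Sigma$ be the set of differences of two vectors of the form*
$$v(a,\beta)=\Big(\psi\big(a+\tfrac{\beta z}{N+1}\big)\Big)_{z=0}^N,\qquad|a|\le41,\quad|\beta|\le2 .$$
*Then the convex hull of $\Sigma$ contains $[-\gamma,\gamma]^{N+1}$ for $\gamma=\eta^2/(k\Lambda)$.*

PROOF. *Step 1: $G$ is nearly orthogonal to slowly varying functions.* Let $\varphi$ be smooth and compactly supported, and let $I(a)=\int\psi(y)\varphi(y-a)\,dy$. Then $\int G\varphi=\int I\,d\nu$ and $|I^{(k)}|\le\|\varphi^{(k)}\|_1$. The measure $\nu$ annihilates the Taylor polynomial of $I$ of degree $k-1$ at 0, so
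$$\Big|\int G\varphi\Big|\le\frac{\|\varphi^{(k)}\|_1}{k!}.\tag{1}$$

*Step 2: averaging over dilations localizes $G$.* Let $\delta=1+(U_1+\dots+U_k)/k$, where the $U_i$ are independent and uniform on $[0,1]$. Define $K(u)=\mathbf E\,G(\delta u)$. Then $K(0)=G(0)$, $|K|\le1$, and $K$ is $2\Lambda$-Lipschitz.

For $u\ne0$, the density of $\delta u$ is a translate of the convolution of $k$ uniform densities of width $|u|/k$. The derivative of each factor is a measure of total variation $2k/|u|$. Applying (1) to mollifications of this density and passing to the limit gives
$$|K(u)|\le\frac{(2k/|u|)^k}{k!}\le\Big(\frac{2e}{|u|}\Big)^k.\tag{2}$$
In particular, $\hat K(\xi)=\int K(u)e^{-i\xi u}du$ is well defined.

*Step 3: $K$ has almost no low frequencies.* Because $\delta\ge1$, a change of variables shows that (1) holds with $K$ in place of $G$. Apply it to $\varphi(u)=u^jW(u/R)$, where $W$ is a smooth bump equal to 1 near 0. Here $\|\varphi^{(k)}\|_1=O(R^{j-k+1})$. Letting $R\to\infty$ and using (2), we get $\int K(u)u^j\,du=0$ for $j\le k-2$.

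By (2) and $|K|\le1$, we also have $\int|K(u)||u|^{k-2}du\le4(2e)^{k-1}$. Subtracting from $e^{-i\xi u}$ its Taylor polynomial of degree $k-3$ now yields, for $|\xi|\le k/50$,
$$|\hat K(\xi)|\le\frac{4(2e)^{k-1}|\xi|^{k-2}}{(k-2)!}\le8e\Big(\frac{2e^2|\xi|}{k-2}\Big)^{k-2}\le e^{-k}.\tag{3}$$
The last inequality holds for large $k$ because $2e^2/50<1/e$.

*Step 4: $K$ has a noticeable high frequency.* Let $\varphi(u)=b^{-1}\max(0,1-|u|/b)$ with $b=\eta/(4\Lambda)$. The Lipschitz bound gives $|\int K\varphi|\ge\eta/2$. On the other hand, $\hat\varphi\ge0$ and $\frac1{2\pi}\int\hat\varphi=1/b$, so $|\int K\varphi|\le\max|\hat K|/b$. Thus some $\omega$ satisfies
$$|\hat K(\omega)|\ge\frac{\eta^2}{8\Lambda}\ge\frac{e^{-k/2}}8 .$$
By (3), $|\omega|>k/50$.

*Step 5: extracting waves.* For $j=0,\dots,N$, put $\theta_j=2\pi j/\omega$, so that $|\theta_j|<1$. For $\tau\in[0,1]$, define
$$F_j(\tau)=\int_{-20}^{20}K(\theta_j\tau-y)\,e^{i\omega y}\,dy .$$
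The same integral over the whole line equals $\hat K(\omega)e^{2\pi ij\tau}$. By (2), and since $2e/19<1/e$,
$$\big|F_j(\tau)-\hat K(\omega)e^{2\pi ij\tau}\big|\le\int_{|u|\ge19}|K(u)|\,du\le e^{-k}.\tag{4}$$

Take $\lambda\in\mathbb{R}^{N+1}$ with $\|\lambda\|_1=1$, and let $H=\max_{v\in\Sigma}\langle\lambda,v\rangle$. Write $\tau_z=z/(N+1)$. Since $\nu$ annihilates constants, for $|y|\le20$ we have
$$\big(K(\theta_j\tau_z-y)\big)_{z=0}^N=\mathbf E\int\big[v(a-\delta y,\delta\theta_j)-v(0,0)\big]\,d\nu(a).$$
The bracketed vector lies in $\Sigma=-\Sigma$. It follows that $|\sum_z\lambda_zF_j(\tau_z)|\le40H$ for every $j$.

By the discrete Parseval identity, some $j$ has $|\sum_z\lambda_ze^{2\pi ij\tau_z}|\ge\|\lambda\|_2\ge(N+1)^{-1/2}$. For this $j$, (4) gives
$$40H\ge\frac{\eta^2}{8\Lambda\sqrt{N+1}}-e^{-k}\ge\frac{\eta^2}{16\Lambda\sqrt{N+1}} .$$
Hence $H\ge\gamma$ for large $k$. The support function of the compact set $\Sigma$ thus dominates that of the cube, which proves the lemma. □

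PROOF OF THEOREM 3.1. Parts (i) and (iii) share a construction. Suppose $|a_0|+43\rho\le r$, and let $M\ge1$ bound $|\sigma|$ on $[-r,r]$. Put $\psi(u)=\sigma(a_0+\rho u)/M$ on $[-43,43]$, and extend it continuously by constants.

Suppose that $\nu$ satisfies the hypotheses of Lemma 3.4. The set $\Sigma$ is path-connected, being a continuous image of a box. By Lemma 3.3, the vector $((-1)^z/M)_z$ is a sum of $O(N^3/\gamma)$ of its elements. Each element is a difference of two units. So there are $m=O(k^4\Lambda/\eta^2)$ pairs $(a_i,\beta_i)$, with $|a_i|\le41$ and $|\beta_i|\le2$, such that
$$\sum_{i=1}^m(-1)^i\,\sigma\Big(a_0+\rho a_i+\frac{\rho\beta_iz}{N+1}\Big)=(-1)^z,\qquad z=0,\dots,N.\tag{5}$$

Take $n=N$ and $x(\zeta)=\zeta/\sqrt N$. For each $S$, let $w_S=\sqrt N\,\mathbf 1_S/(N+1)$. Then $\|w_S\|_2\le1$ and $w_S\cdot x(\zeta)=\sum_{i\in S}\zeta_i/(N+1)$. The layer $f_S$ with outputs $\sigma(a_0+\rho a_i+\rho\beta_i\,w_S\cdot x)$ lies in $C_2(\sigma,r)$, and its alternating sum is $\chi_S$ by (5). Lemma 3.2 gives $gp^2s=\Omega(2^{N/3})$. It remains to choose $\nu$.

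*Part (iii).* Take $M=1$. On $[-1,1]$, the function $\psi$ is at distance at least $\eta$ from the polynomials of degree less than $k$. The Hahn–Banach and Riesz theorems supply $\nu$ with $G(0)\ge\eta$. Since $\psi$ is 1-Lipschitz, so is $G$, and we take $\Lambda=1$.

*Part (i).* Let $a_0$ be a point of nonanalyticity, and choose $\rho$ small enough. Let $P_k$ be the Legendre polynomials and $c_k=\frac12\int_{-1}^1\psi P_k$. Laplace's integral gives $|P_k(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^k$ for complex $z$ [Szegő 1975]. If the $c_k$ decayed exponentially, the series $\sum(2k+1)c_kP_k$ would therefore converge uniformly on a complex neighborhood of $[-1,1]$. Its sum would equal $\psi$ on $[-1,1]$, making $\sigma$ analytic at $a_0$.

So for every $\alpha\in(0,1/8)$ there are infinitely many $k$ with $|c_k|\ge e^{-\alpha k}$. For such $k$, take $d\nu=\frac12P_k(a)\,da$ and $\eta=e^{-\alpha k}$. On $[-1,1]$, the polynomial $P_k$ is bounded by 1 and has at most $k$ monotone pieces. Extended by zero, it has total variation at most $2k+2$. Thus $G$ is $(k+1)$-Lipschitz, however irregular $\psi$ may be.

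We obtain instances with $n\le k$ and $m=O(k^5e^{2\alpha k})$ that require $gp^2s=\Omega(2^{k/1200})$. Since $\alpha$ is arbitrarily small, no polynomial in $n$ and $m$ suffices.

*Part (ii).* Fix $k\ge1$. Let $\Sigma$ consist of the differences of vectors $(\sigma(a+\beta z)/M)_{z=0}^k$ with $|a|,|\beta|\le r/2$, where $M\ge1$ bounds the values of $\sigma$ involved.

We claim that $\Sigma$ spans $\mathbb{R}^{k+1}$. Otherwise $\sum_z\lambda_z\sigma(a+\beta z)$ is constant for some $\lambda\ne0$. By the Vandermonde determinant, $\sum_z\lambda_zz^j\ne0$ for some $j\le k$. Mollify in $a$, then differentiate once in $a$ and $j$ times in $\beta$ at $\beta=0$. This shows that, on any compact subinterval of $(-r/2,r/2)$, all sufficiently fine mollifications of $\sigma$ are polynomials of degree at most $k$. The same then holds for $\sigma$, a contradiction.

Since $\Sigma$ is symmetric and spans, its convex hull contains a cube about 0. Lemma 3.3 gives $m$, depending only on $\sigma,r,k$, with $\sum_{i\le m}(-1)^i\sigma(a_i+\beta_iz)=(-1)^z$ for $z=0,\dots,k$.

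For arbitrary $N$, take $n=N^2$, and let $x(\zeta)$ contain $N$ copies of each $\zeta_j/N$. This vector lies in the unit ball. Given $S$ of size $k$, let output $i$ have offset $a_i$ and weight $\beta_i$ on every copy of every bit in $S$. The resulting layer is in $C_\infty(\sigma,r)$ and has alternating sum $\chi_S$. Lemma 3.2 gives $gp^2s=\Omega\big(\binom Nk^{1/3}\big)$, which grows like $n^{k/6}$ while $m$ stays fixed. As $k$ is arbitrary, no polynomial suffices. □

Identity (5) also applies outside evolution. Take any continuous nonanalytic activation, and networks with one hidden layer in $C_2(\sigma,r)$ and output weights $\pm1$, where $r$ is as in part (i). These networks contain the parities just constructed. They therefore cannot be learned over all distributions with $\mathrm{poly}(n,m)$ statistical queries of inverse-polynomial tolerance, even from noiseless labels.

## 4. EVOLVABILITY FROM POLYNOMIAL APPROXIMATION

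We now show that good polynomial approximation is sufficient for evolution. Like the algorithm of P. Valiant's Theorem 4.5, ours simulates an optimizer and is not offered as a biological mechanism.

**THEOREM 4.1.** *Fix $\kappa\ge1$. Given $n,m,d\ge1$, $M\ge1$, and $\epsilon\in(0,1)$, put $\eta=\epsilon/(16(5mM)^\kappa)$. There is one mutation algorithm, with resources $2^{O(d)}\mathrm{poly}(n,m,M,1/\epsilon)$, that has the following property. If, on $[-r,r]$, the function $\sigma$ is bounded by $M$ and is within $\eta$ of a polynomial of degree at most $d$, then the algorithm evolves $C_2(\sigma,r)$ to accuracy $\epsilon$ under every convex loss of growth $\kappa$.*

We need a version of P. Valiant's Theorem 4.4 that allows hypotheses outside the target class. We include a proof for completeness. Its test step is Feldman's [2009], and the idea of retaining an old hypothesis while computing a new one appears in Kanade et al. [2010].

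**PROPOSITION 4.2.** *Let $0<\mu\le1\le B$. Suppose a randomized algorithm requests estimates of $\mathsf{Perf}(h)-\mathsf{Perf}(\mathbf 0)$ to within $\mu$ and then outputs a hypothesis. Assume that, whatever answers it receives, it runs in time $T_0$ and names only hypotheses that can be evaluated in time $T_0$. Assume that these hypotheses and $\mathbf 0$ always incur loss at most $B$. Suppose finally that, for each target, distribution, and loss under consideration, all but an $\epsilon/8$ fraction of its random strings yield performance at most $\epsilon/2$ under any valid answers. Then one mutation algorithm achieves accuracy $\epsilon$ in all these cases, with resources $\mathrm{poly}(T_0,B,1/\mu,1/\epsilon)$.*

PROOF. A *question* $(h',h'',\theta)$ asks whether $\Delta=\mathsf{Perf}(h')-\mathsf{Perf}(h'')$ is at least $\theta$. Either answer is allowed if $|\Delta-\theta|<\mu/4$. Ask it for every positive multiple $\theta\le B$ of $\mu/4$. The largest $\theta$ answered yes, or 0 if there is none, is within $\mu/2$ of $\max(\Delta,0)$. Doing this for $(h,\mathbf 0)$ and $(\mathbf 0,h)$ gives a valid estimate. We may thus assume that the algorithm asks a fixed polynomial number of questions.

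A genome stores a clock, together with the random string and answers of a previous run and of a current run. With probability $1-q$, where $q=\epsilon/(2B)$, it responds using an *incumbent*, normally the output of the previous run. Otherwise it uses a *probe*, normally $\mathbf 0$. Set $t=q\mu/4$.

To *slide* between two hypotheses is to move through their probabilistic mixtures in $\lceil2B/t\rceil$ equal steps, one per generation. Each step changes performance by at most $t/2$. The clock repeats the following cycle, of fixed length $\ell$.

1. The finished run becomes the previous run, and each child draws a fresh random string. Behavior does not change.
2. For each question $(h',h'',\theta)$, the probe slides to $h'$. In the next generation, each child records "yes" with probability $\epsilon/(24\ell)$ and "no" otherwise. A yes child replaces its probe by $h''$ on a $\mu/(4\theta)$ fraction of uses. A no child keeps its behavior. The probe then slides back to $\mathbf 0$.
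3. The incumbent slides to the output of the current run.

Suppose all empirical performances are within $t\mu/(16B)$ of their means, and every test pool contains both kinds of child. Then all children other than yes children are neutral, so the clock advances. A yes child improves performance by exactly $t\Delta/\theta$. If $\Delta\ge\theta+\mu/4$, it is beneficial and survives. If $\Delta\le\theta-\mu/4$, it is not beneficial, and its chance of survival is at most its frequency in the pool, which has mean $\epsilon/(24\ell)$.

Choose polynomial $p$ and $s$ so that, in any $3\ell$ consecutive generations, an inaccurate estimate, a deficient pool, or a wrong answer occurs with total probability at most $\epsilon/2$. Barring these failures, such a window contains three executions of step 1. In each, the surviving string can be coupled with a uniform one, because all children are neutral. The chance that any of the three strings is bad is at most $3\epsilon/8$.

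Thus, at any time $g'\ge3\ell$ and from any initial genome, with probability at least $1-\epsilon$ the incumbent is a mixture of outputs of successful runs. The genome's performance is then at most $\epsilon/2+qB=\epsilon$. □

We also use the standard bound for projected gradient steps [Zinkevich 2003]. In a compact convex set of diameter $R$, take $I$ projected steps against arbitrary vectors $G_i$ of norm at most $\Gamma$, with step size $R/(\Gamma\sqrt I)$. For every $A^*$ in the set, the iterates $A_i$ satisfy
$$\frac1I\sum_{i=1}^I\langle G_i,A_i-A^*\rangle\le\frac{R\Gamma}{\sqrt I}.\tag{6}$$

PROOF OF THEOREM 4.1. Rescale $\sigma$ so that $r=1$. Write $\bar x=(1,x)$ and $e_0=(1,0,\dots,0)$. Each output has the form $\sigma(\langle\bar w,\bar x\rangle)$, with $\|\bar w\|_2\le1$, $\|\bar x\|_2\le\sqrt2$, and $|\langle\bar w,\bar x\rangle|\le1$.

Let $P(u)=\sum_{l\le d}c_lu^l$ be the approximating polynomial. Its Chebyshev coefficients have magnitude at most $4M$. The absolute values of the coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence $\sum_l|c_l|\le6M3^d$.

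*Random features.* Draw independent uniform $\xi_1,\dots,\xi_d\in\{\pm1\}^{n+1}$, and define
$$\phi(x)=\prod_{j=1}^d\langle\xi_j,\bar x\rangle,\qquad\alpha=\sum_{l=0}^dc_l\prod_{j\le l}\langle\xi_j,\bar w\rangle\prod_{j>l}\langle\xi_j,e_0\rangle .$$
Independence gives $\mathbf E[\alpha\phi(x)]=P(\langle\bar w,\bar x\rangle)$. Since $\mathbf E\langle\xi_j,v\rangle^4\le3\|v\|_2^4$, both $\alpha$ and $\phi(x)$ have $L^4$ norm at most $V=6M4^d$.

Clip both to $[-T,T]$, where $T=2V^3/\eta$, obtaining $\tilde\alpha$ and $\tilde\phi$. By Hölder's inequality,
$$\mathbf E|\alpha\phi-\tilde\alpha\tilde\phi|\le\mathbf E\big[\alpha^2|\phi|+|\alpha|\phi^2\big]/T\le\eta .$$
Let $\bar h(x)$ be the vector of the values $\mathbf E[\tilde\alpha\tilde\phi(x)]$ for the $m$ outputs. Then $\|\bar h(x)-f(x)\|_\infty\le2\eta$ for every $x$. Within sup-distance 1 of $f(x)$, the loss is at most $(5mM)^\kappa$. Convexity and $L(y,y)=0$ now give
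$$\mathsf{Perf}(\bar h)\le2\eta(5mM)^\kappa=\epsilon/8 .$$

The algorithm draws $J$ independent features $\tilde\phi_1,\dots,\tilde\phi_J$, which requires no knowledge of $\sigma$ or $f$. For $A\in[-1,1]^{m\times J}$, define
$$h_A(x)_i=\frac TJ\sum_{j=1}^JA_{ij}\tilde\phi_j(x).$$
These responses have sup norm at most $T^2$, regardless of $J$.

The number $B=(1+m+mM+m(3T^2+1))^\kappa$ bounds the loss on responses of sup norm at most $3T^2+1$. By convexity, the loss is $B$-Lipschitz in the sup norm on responses of norm at most $3T^2$.

Let $A^*_{ij}$ be $\tilde\alpha/T$ for output $i$ and feature $j$. Each coordinate of $h_{A^*}(x)$ is an average of $J$ independent terms bounded by $T^2$, and $h_{A^*}(x)$ has mean $\bar h(x)$. Therefore
$$\mathbf E\,|\mathsf{Perf}(h_{A^*})-\mathsf{Perf}(\bar h)|\le BmT^2/\sqrt J .$$
Choose $J$ to make this at most $\epsilon^2/64$. By Markov's inequality, $\mathsf{Perf}(h_{A^*})\le\epsilon/4$ for all but an $\epsilon/8$ fraction of the choices of features. Fix such a choice.

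*Optimization.* Let $\rho=\epsilon/(8B)$ and $F(A)=\mathsf{Perf}(h_A+\rho U)$, where the hypothesis draws $U$ uniformly from $[-1,1]^m$. Then $F$ is convex and $F(A^*)\le3\epsilon/8$.

Each partial derivative of the smoothed loss is an average of difference quotients over intervals of length $2\rho$. It is therefore bounded by $B$ and is $(B/\rho)$-Lipschitz. Consequently $\partial F/\partial A_{ij}$ is bounded by $BT^2$ and is $(BT^4/\rho)$-Lipschitz in $A_{ij}$.

A finite difference with step $b\le1$, formed from estimates of accuracy $\mu$, gives this derivative to within $bBT^4/\rho+2\mu/b$. Choose $b$ and then $\mu$ so that the whole gradient has error at most $\epsilon/(16R)$, where $R=2\sqrt{mJ}$ is the diameter of the parameter cube. Run projected gradient descent with these approximate gradients, taking $I$ large enough that the right side of (6) is at most $\epsilon/16$. By convexity, the average iterate $\bar A$ satisfies
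$$F(\bar A)\le F(A^*)+\epsilon/8\le\epsilon/2 .$$
Output $h_{\bar A}+\rho U$. Since the loss is Lipschitz, $U$ can be drawn from a fine grid at a negligible cost in accuracy.

The quantities $T,B,J,I,1/b,1/\mu$ are all $2^{O(d)}\mathrm{poly}(n,m,M,1/\epsilon)$. Proposition 4.2 completes the proof. □

With a single output, analyticity is not necessary. The following argument adapts the gradient-like update for generalized linear models of Kakade et al. [2011].

**PROPOSITION 4.3.** *For $\sigma(u)=\max(u,u/2)$ and any $r$, the members of $C_\infty(\sigma,r)$ with $m=1$ are dually-robustly evolvable.*

PROOF. For $\bar w\in[-r,r]^{n+1}$, let $h(x)=\sigma(\langle\bar w,\bar x\rangle)$, and let $\bar w^*$ describe the target. Let $B=\mathrm{poly}(n)$ bound the loss and its Lipschitz constant on responses within 1 of the range of these hypotheses. For $0<\rho\le1$, put
$$Q(x)=\frac{L(f(x),h(x)+\rho)-L(f(x),h(x)-\rho)}{2\rho},\qquad G=\mathbf E[Q(x)\bar x].$$
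If $\varepsilon_j(x)$ is a random sign with mean $\bar x_j$, then $2\rho G_j=\mathsf{Perf}(h+\rho\varepsilon_j)-\mathsf{Perf}(h-\rho\varepsilon_j)$. So $G$ can be estimated to any inverse-polynomial accuracy.

The quotient $Q$ averages subgradients at points within $\rho$ of $h$. Convexity gives $Q\cdot(h-f)\ge L(f,h)-2B\rho$. Moreover, $\langle\bar w-\bar w^*,\bar x\rangle$ equals $h-f$ times a factor in $[1,2]$. Hence
$$\langle G,\bar w-\bar w^*\rangle\ge\mathsf{Perf}(h)-4B\rho .$$
Take $\rho=\epsilon/(16B)$. By (6), after polynomially many projected steps against estimates of $G$, the uniform mixture of the iterates has performance at most $\epsilon/2$. Apply Proposition 4.2. □

Combining the two sections gives the characterization.

**THEOREM 4.4.** *Let $\sigma:\mathbb{R}\to\mathbb{R}$ be continuous.*

*(i) $C_2(\sigma,r)$ is dually-robustly evolvable for every $r$ if and only if $\sigma$ is real analytic.*

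*(ii) $C_\infty(\sigma,r)$ is dually-robustly evolvable for every $r$ if and only if $\sigma$ is a polynomial.*

PROOF. Theorem 3.1 gives necessity in both parts.

If $\sigma$ is analytic, Bernstein's theorem says that its error of approximation on $[-r,r]$ by polynomials of degree $d$ decays exponentially in $d$ [Trefethen 2013, Chapter 8]. Theorem 4.1 then applies with $d=O(\log(2m/\epsilon))$ and gives polynomial resources.

If $\sigma$ is a polynomial, use $C_\infty(\sigma,r)\subseteq C_2(\sigma,r\sqrt n)$ and apply Theorem 4.1 with constant $d$ and $M=\mathrm{poly}(n)$. □
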